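\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\Expl}{\mathrm{Expl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Entropy Budget of $\log(N/T)$: Welfare versus Exploitability\\
for $N$ Noisy Agents under Broadcast Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MESOB framework of Guo, Li, Nabi, Salhab and Zhang trades social welfare against exploitability in a mean-field game, which stands in for a market of $N$ agents over $T$ periods. We study this trade-off in the $N$-agent market itself, for a planner who sees the public history of states and broadcasts one recommendation rule to all agents in each period. We assume finite states and actions, Lipschitz rewards, population-independent transitions that have full support and statistically identify actions, and $T\le N^{1-\delta}$. The answer is a mean-field problem with one new constraint: a deviating agent may spend at most $\log(N/T)$ nats of relative entropy. No planner beats the constrained problem, and every randomized mean-field policy that keeps the agents sufficiently above a stationary equilibrium can be implemented at its constrained value. The errors are $o(\min\{T,\sqrt{T\log N}\})$ in exploitability and $o(1)$ in per-period welfare. When welfare is utilitarian and some stationary equilibrium is inefficient, this determines the whole Pareto frontier. For a stationary non-equilibrium target that the agents prefer to some stationary equilibrium, we obtain the least exploitability with its sharp constant. It is asymptotic to $\sigma\sqrt{2T\log(N/T)}$ when $T\gg\log N$, whereas the mean-field value grows linearly in $T$.
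\end{abstract}

\section{Introduction}

A platform that advises its users faces a conflict. The behavior that is best for the market is rarely an equilibrium, so good advice leaves each user something to gain by ignoring it. Guo, Li, Nabi, Salhab and Zhang \cite{mesob} formulate this conflict as a bi-objective problem, MESOB. It maximizes social welfare while minimizing exploitability, the largest gain from a unilateral deviation. Their motivating market, online advertising, has many participants, and they evaluate both objectives in the mean-field limit.

The platform, however, serves a finite number $N$ of agents for $T$ periods, and it keeps a noisy record of each of them. In the mean-field model, nothing that one agent does can change future recommendations. In the finite market it can, since the platform may withdraw a cooperative recommendation when a record looks wrong. This threat has limited force, because among $N$ honest records a few will look wrong by chance. The question behind MESOB is therefore what welfare--exploitability frontier the finite market has, and which mean-field problem computes it.

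We show that the finite population enters through one number. A deviator can hide a deviation whose relative entropy is below $\log(N/T)$, and a planner with a suitable threat can deter anything larger.

\paragraph{Contributions.}
We work with finite games whose transitions are population-independent, have full support and identify actions (Assumption~\ref{ass}). Horizons satisfy $T\le N^{1-\delta}$. The planner may adapt arbitrarily to the public history of states, but gives the same rule to all agents.

First, we introduce entropy-constrained exploitability and prove that, with budget $\log(N/T)$, it bounds the exploitability of every such planner from below, up to a lower-order error (Theorem~\ref{thm:lower}).

Second, we attain this bound for every randomized mean-field policy that leaves the agents a margin over a stationary equilibrium (Theorem~\ref{thm:upper}). For utilitarian welfare in a game with an inefficient stationary equilibrium, the margin condition can be removed, and the two Pareto frontiers coincide asymptotically (Theorem~\ref{thm:frontier}).

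Third, for a stationary non-equilibrium target that the agents prefer to some stationary equilibrium, we compute the least exploitability up to a factor $1+o(1)$ by a convex program whose size depends on neither $N$ nor $T$ (Theorem~\ref{thm:price}). When such a target is the optimum of a strictly concave welfare, this solves the $N$-agent version of the social equalizing problem of \cite{mesob}.

\paragraph{Related work.}
Mean-field games originate in \cite{hmc,ll}. MESOB builds on the occupation measure formulation of \cite{omo,manne}, which we also use. Liu, Farina and Ozdaglar \cite{lfo} compute a welfare--exploitability frontier for one-shot games. Neither \cite{mesob} nor \cite{lfo} considers a planner who reacts to individual records.

For a fixed horizon and nondegenerate noise, Lacker \cite{lacker} shows that limits of closed-loop equilibria are mean-field equilibria with common randomness. Our randomized plans play the role of those limits. Convergence can fail through punishment strategies when deviations are perfectly detected \cite{dgg}, and in ergodic games \cite{cr}. Our results quantify the passage between these regimes. Yardim, Goldman and He \cite{ygh} show that, with population-dependent transitions, a mean-field equilibrium can be highly exploitable unless $N$ is exponential in $T$. That failure comes from unstable dynamics. Here the dynamics are stable, and the mean-field model \emph{overstates} exploitability.

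The closest work is on large repeated games. Noise makes most players non-pivotal \cite{green,sabourian,flp,as,pru}, and the second-moment estimate in our lower bound descends from this literature. Sugaya and Wolitzky \cite{sw1} bound incentives using the $\chi^2$-divergence. In \cite{sw2} they relate the possibility of cooperation to group size, discounting and monitoring, and show that collective incentives require far more patience than individual ones. Our broadcast planners are an analogue of strongly symmetric profiles, which provide only collective incentives. Those results concern exact equilibria of repeated games. We determine how far from equilibrium a given outcome must be, with the leading constant, in games with individual state dynamics.

Supporting approximate equilibria by statistical tests is due to Radner \cite{radner}. Rewarding players in a final phase goes back to \cite{bk}, and our identification condition is the individual full rank condition of \cite{flm}. Relative entropy balls are also familiar from robust control \cite{hs}. To our knowledge, the budget $\log(N/T)$ and the resulting description of the frontier are new.

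\section{Problem formulation and solutions}

\subsection{Problem formulation}

\paragraph{Agent dynamics and rewards.}
The state and action spaces $\cS$ and $\cA$ are finite, with $|\cA|\ge2$, and the periods are $t=0,\dots,T-1$. Initial states are drawn independently from $\mu_0$. An agent in state $s$ who takes action $a$ moves independently to $s'\sim P(\cdot|s,a)$. She earns $r(s,a,L)\in[0,1]$, where $L$ is the state-action distribution of the population. We write $r(L)$ for the vector $r(\cdot,\cdot,L)$.

\begin{assumption}\label{ass}
(i) All entries of $P$ and $\mu_0$ are at least $p>0$.
(ii) For each $s$, the vectors $P(\cdot|s,a)$, $a\in\cA$, are linearly independent.
(iii) The reward is Lipschitz in $L$.
\end{assumption}

Condition (ii) holds, for instance, when the state contains a noisy but invertible record of the last action. A \emph{rule} is a map $\pi$ from states to distributions on $\cA$. We set $P^\pi(s'|s)=\sum_a\pi(a|s)P(s'|s,a)$ and $(\mu\otimes\pi)(s,a)=\mu(s)\pi(a|s)$.

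\paragraph{The planner in the $N$-agent market.}
States are public and actions are hidden. In period $t$, a \emph{planner} $\Phi$ observes the current states, draws a finitely valued public signal whose law may depend on the public history, and broadcasts a rule $\pi_t$. Let $\cF_t$ be generated by all states and signals up to time $t$. The rule $\pi_t$ may be any $\cF_t$-measurable function.

Agent $i$ \emph{complies} if she draws $a^i_t\sim\pi_t(\cdot|s^i_t)$ independently. Her reward is $r(s^i_t,a^i_t,L^N_t)$, where $L^N_t$ is the empirical state-action distribution. The exploitability $\Expl^N(\Phi)$ is the largest increase in expected total reward that one agent can obtain while the others comply. She may use the public history and her own past actions and rewards.

\paragraph{Social welfare.}
Given Lipschitz social metrics $v^{(1)},\dots,v^{(K)}$ and a Lipschitz link function $F$, the per-period welfare under compliance is
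\begin{equation}\label{eq:welfare}
V^N(\Phi)=F\Big(\frac1T\E\sum_tv^{(1)}(L^N_t),\dots,\frac1T\E\sum_tv^{(K)}(L^N_t)\Big).
\end{equation}
Welfare is \emph{utilitarian} if $K=1$, $F$ is the identity and $v^{(1)}(L)=\ip{L}{r(L)}$.

\paragraph{Stationary equilibria.}
A rule $\pi$ has a unique invariant law $\mu^\pi$. Put $L^\pi=\mu^\pi\otimes\pi$ and $u(\pi)=\ip{L^\pi}{r(L^\pi)}$. The rule is a \emph{stationary equilibrium} if $\ip{L^\alpha}{r(L^\pi)}\le u(\pi)$ for every rule $\alpha$. One exists by Kakutani's theorem, since the measures $L^\alpha$ form a polytope. We fix a stationary equilibrium $\pi^\circ$ and write $u^\circ=u(\pi^\circ)$.

\paragraph{Conventions.}
Throughout, Assumption~\ref{ass} holds, $\delta\in(0,1)$ is fixed, $N\ge3$ and $1\le T\le N^{1-\delta}$. We write
\[
\ell=\log N,\qquad h=\log(N/T),\qquad R=\min\{T,\sqrt{T\ell}\},\qquad m=\lceil T/\ell\rceil .
\]
Constants $C$ may change from line to line. They depend only on the game, the welfare function, $\delta$, and any margin $\Delta$ or stationary rule fixed in the statement.

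\subsection{MESOB with an entropy budget}

\paragraph{Plans and deviations.}
A \emph{plan} is a sequence of rules $\pi=(\pi_t)$ adapted to a filtration $(\cG_t)_{t=0}^T$ on a finite probability space. It generates the flow
\[
\mu_{t+1}=\mu_tP^{\pi_t},\qquad L_t=\mu_t\otimes\pi_t .
\]
Its welfare $V(\pi)$ is \eqref{eq:welfare} with $L_t$ in place of $L_t^N$. Deterministic plans are the policies of \cite{mesob}. Every planner \emph{induces} a plan, namely its sequence of broadcasts under compliance, with $\cG_t=\cF_t$.

A \emph{deviation} is another adapted sequence of rules $\alpha=(\alpha_t)$. Its state laws are $\nu_0=\mu_0$ and $\nu_{t+1}=\nu_tP^{\alpha_t}$. Its gain and its entropy are
\[
g(\alpha)=\E\sum_t\ip{\nu_t\otimes\alpha_t-L_t}{r(L_t)},\qquad
H(\alpha)=\sum_t\ip{\nu_t}{k_t},
\]
where $k_t(s)=\KL\big(P^{\alpha_t}(\cdot|s)\,\|\,P^{\pi_t}(\cdot|s)\big)$. Given the realization of the plan, $H(\alpha)$ is the relative entropy of the deviator's state path with respect to that of a compliant agent.

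\begin{definition}
The exploitability of a plan with \emph{entropy budget} $b\in[0,\infty]$ is
\[
\Expl_b(\pi)=\max\{g(\alpha):H(\alpha)\le b\text{ almost surely}\}.
\]
\end{definition}

For a deterministic plan, $\Expl_\infty$ is the usual mean-field exploitability. We always have $0\le\Expl_h\le CR$ (Lemma~\ref{lem:basic}), and Theorem~\ref{thm:price} shows that this order is attained. So errors should be compared with $R$.

\begin{theorem}\label{thm:lower}
For every planner $\Phi$, the induced plan $\pi$ satisfies
\[
|V^N(\Phi)-V(\pi)|\le CN^{-1/2},\qquad \Expl^N(\Phi)\ge\Expl_h(\pi)-CR\,\ell^{-1/3}.
\]
\end{theorem}

For a converse, the agents must have something to lose. The \emph{stake} of a plan at time $t$ is
\[
W_t=\E\Big[\sum_{j=t}^{T-1}\big(\ip{L_j}{r(L_j)}-u^\circ\big)\,\Big|\,\cG_t\Big].
\]

\begin{definition}
For $\Delta\in(0,1]$, a plan is \emph{$\Delta$-enforceable} if $W_t\ge\Delta\min\{T-t,m\}-1/\Delta$ almost surely for all $t$.
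\end{definition}

The required margin is at most $m$, a vanishing fraction of a long horizon.

\begin{theorem}\label{thm:upper}
For every $\Delta$-enforceable plan $\pi$ there is a planner $\Phi$ with
\[
|V^N(\Phi)-V(\pi)|\le C/\ell,\qquad \Expl^N(\Phi)\le\Expl_h(\pi)+CR\,\ell^{-1/2}.
\]
It broadcasts $\pi$ before a stopping time $\zeta\le T$ and $\pi^\circ$ from $\zeta$ on. Under compliance, $\E(T-\zeta)\le CT/\ell$.
\end{theorem}

Suppose that a $\Delta$-enforceable plan is Pareto efficient among all plans for the objectives $V$ and $\Expl_h$. By the two theorems, the resulting planner is then $(C/\ell,\,CR\ell^{-1/3})$-Pareto efficient, in the sense of \cite{mesob}, among all planners.

\paragraph{Why the budget is $\log(N/T)$.}
Consider deviations whose likelihood ratio stays below $e^b$. The planner controls collective rewards of size $T$. Its reaction changes the payoff of the average deviator by only $O(T\sqrt{e^b/N})$, and this reaches the scale $\sqrt T$ of small deviations at $b=\log(N/T)$. Punishing the first suspicious record cannot enforce this threshold for long horizons, since many honest agents will cross it. Our planner instead counts suspicious records and responds linearly to the excess over their expected number.

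\paragraph{The Pareto frontier.}
With $\inf\emptyset=\infty$, define
\[
\mathsf E^N(x)=\inf\{\Expl^N(\Phi):V^N(\Phi)\ge x\},\qquad
\mathsf E_h(x)=\inf\{\Expl_h(\pi):V(\pi)\ge x\}.
\]
The infima range over all planners and all plans, respectively.

\begin{theorem}\label{thm:frontier}
Suppose that welfare is utilitarian and that some rule $\pi^+$ has $u(\pi^+)>u^\circ$. Then for every $x$,
\[
\mathsf E_h(x-C/\ell)\le\mathsf E^N(x)+CR\,\ell^{-1/3},\qquad
\mathsf E^N(x-C/\ell)\le\mathsf E_h(x)+CR\,\ell^{-1/3}.
\]
\end{theorem}

\paragraph{Social equalizing.}
Fix a rule $\bar\pi$, and write $\bar\mu=\mu^{\bar\pi}$ and $\bar L=L^{\bar\pi}$. A sequence of planners \emph{implements} $\bar\pi$ if $\frac1T\E\sum_t\|\pi_t-\bar\pi\|\to0$ under compliance. Define
\begin{equation}\label{eq:G}
G(c)=\max_\alpha\Big\{\ip{L^\alpha-\bar L}{r(\bar L)}:\ \sum_s\mu^\alpha(s)\,\KL\big(P^\alpha(\cdot|s)\,\|\,P^{\bar\pi}(\cdot|s)\big)\le c\Big\}.
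\end{equation}
This is a convex program in the $|\cS||\cA|$ variables $L^\alpha$, and $G$ is concave and nondecreasing.

\begin{theorem}\label{thm:price}
Suppose that $u(\bar\pi)>u^\circ$ and that $\bar\pi$ is not a stationary equilibrium. Let $N,T\to\infty$ with $T\le N^{1-\delta}$.
\begin{itemize}
\item[(a)] Every sequence of planners implementing $\bar\pi$ satisfies
\[
\Expl^N(\Phi)\ge(1-o(1))\;T\,G\Big(\frac{\log(N/T)}{T}\Big),
\]
and some such sequence attains this bound up to a factor $1+o(1)$.
\item[(b)] As $c\to0$, $G(c)=\sigma\sqrt{2c}+O(c)$, with $\sigma>0$ given by \eqref{eq:sigma}.
\item[(c)] Suppose that $K=1$, $F$ is the identity, $v^{(1)}$ is strictly concave, and $\bar\pi$ maximizes $v^{(1)}(L^\pi)$. Then $\limsup V^N(\Phi)\le v^{(1)}(\bar L)$ for every sequence of planners, and $V^N(\Phi)\to v^{(1)}(\bar L)$ if and only if the sequence implements $\bar\pi$.
\end{itemize}
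\end{theorem}

The mean-field exploitability of $\bar\pi$ is $TG(\infty)+O(1)$. Let $D_*>0$ be the least $c$ with $G(c)=G(\infty)$, that is, the least entropy rate of a best response. Under the hypotheses of Theorem~\ref{thm:price}, the least exploitability has three regimes.
\begin{center}
\begin{tabular}{ll}
\hline
Horizon & Least exploitability, up to $1+o(1)$\\
\hline
$T\le(\log N)/D_*$ & $T\,G(\infty)$, the mean-field value\\
$T\sim\kappa\log N$ with $\kappa>1/D_*$ & $T\,G(1/\kappa)$, strictly smaller\\
$\log N\ll T\le N^{1-\delta}$ & $\sigma\sqrt{2T\log(N/T)}$\\
\hline
\end{tabular}
\end{center}

\section{Case study: ad quality as a public good}

Consider a stylized market in which each advertiser privately chooses whether to invest in ad quality ($a=1$) or not ($a=0$). Her next state is a public rating in $\{0,1\}$, which equals $a$ except with probability $p<1/2$. Initial ratings are uniform. Quality attracts shoppers to the whole platform. If a fraction $\bar a$ of advertisers invests, the reward is
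\[
r=(1-a+2\bar a)/3 .
\]
Assumption~\ref{ass} holds. In equilibrium nobody invests, and $u^\circ=1/3$. Utilitarian welfare is $(1+\bar a)/3$, so it tends to its maximum $2/3$ exactly when the planners implement the rule ``always invest''. The mean-field exploitability of this rule is $T/3$.

An advertiser who shirks with frequency $x$ gains $x/3$ per period and receives bad ratings with frequency $p+x(1-2p)$. By convexity, her entropy rate is smallest when her shirking does not depend on her state. Hence
\[
G(c)=\frac13\min\Big\{1,\frac{q(c)-p}{1-2p}\Big\},\qquad D_*=(1-2p)\log\frac{1-p}{p},
\]
where $q(c)$ is the largest $q\le 1$ with $\KL(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p))\le c$. For $T\sim N^\beta$ with $0<\beta<1$, the least exploitability of asymptotically optimal planners is therefore
\[
(1+o(1))\,\frac{\sqrt{2p(1-p)(1-\beta)\,T\log N}}{3(1-2p)} .
\]
At these horizons, the per-period conflict reported by the mean-field model vanishes in the finite market.

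\section{Conclusions}

Under Assumption~\ref{ass} and for $T\le N^{1-\delta}$, the trade-off faced by a broadcasting planner is governed by mean-field exploitability with entropy budget $\log(N/T)$. The lower bound holds for all planners. It is attained on enforceable plans, and along the whole frontier for utilitarian welfare when a stationary equilibrium is inefficient. We have not treated personalized recommendations or population-dependent transitions. Nor does Assumption~\ref{ass} cover the transition-free auction simulated in \cite{mesob}. For other welfare functions, the part of the frontier that is not enforceable remains open.

\appendix
\section*{Appendix}

Vectors indexed by states or actions carry the $1$-norm, $\mathbf e_s$ is the unit mass at $s$, and $\osc f=\max f-\min f$. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. By enlarging $C$ we may assume that $N$ is large. Note that $\delta\ell\le h\le\ell$ and $R\ge\sqrt T$, so that $T/\sqrt N\le RN^{-\delta/2}$.

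\section{From the entropy budget to a statistical test}

\subsection{Advantages and occupation measures}

Since $P\ge p$, every rule $\pi$ satisfies the contraction bounds
\begin{equation}\label{eq:mix}
\|xP^\pi\|\le(1-p)\|x\|\quad\text{if }\textstyle\sum_sx(s)=0,\qquad \osc(P^\pi f)\le(1-p)\osc f .
\end{equation}
For a plan, define value functions and advantages by $U_T=0$, $\hat U_{t+1}=\E[U_{t+1}|\cG_t]$ and
\begin{align*}
U_t(s)&=\sum_a\pi_t(a|s)\big[r(s,a,L_t)+P\hat U_{t+1}(s,a)\big],\\
A_t(s,a)&=r(s,a,L_t)+P\hat U_{t+1}(s,a)-U_t(s).
\end{align*}
Then $\sum_a\pi_t(a|s)A_t(s,a)=0$ and $W_t=\ip{\mu_t}{U_t}-u^\circ(T-t)$. For a deviation, put $\gamma_t(s)=\sum_a\alpha_t(a|s)A_t(s,a)$.

The occupation measures $d_t=\nu_t\otimes\alpha_t$ of deviations form a polytope $\cD$. It consists of the adapted nonnegative sequences such that $d_0$ has state marginal $\mu_0$ and $d_{t+1}$ has state marginal $\sum_{s,a}d_t(s,a)P(\cdot|s,a)$.

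\begin{lemma}\label{lem:basic}
For every plan and deviation:
\begin{itemize}
\item[(a)] $C^{-1}k_t(s)\le\|\alpha_t(\cdot|s)-\pi_t(\cdot|s)\|^2\le Ck_t(s)$, and $\big|\log\frac{P^{\alpha_t}(s'|s)}{P^{\pi_t}(s'|s)}\big|\le C\sqrt{k_t(s)}$.
\item[(b)] $\osc U_t\le1/p$, $|A_t|\le C$, $|\gamma_t(s)|\le C\sqrt{k_t(s)}$, and $g(\alpha)=\E\sum_t\ip{\nu_t}{\gamma_t}$.
\item[(c)] If $H(\alpha)\le h$, then $\sum_t\|k_t\|\le C\ell$ and $\sum_t\|\gamma_t\|\le CR$.
\item[(d)] On $\cD$, $g$ is affine and $H$ is convex at each sample point. The map $b\mapsto\Expl_b(\pi)$ is nonnegative, nondecreasing and concave.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On distributions with entries at least $p$, relative entropy is comparable to squared distance, and the logarithm is Lipschitz. By Assumption~\ref{ass}(ii), the distance between $P^{\alpha_t}(\cdot|s)$ and $P^{\pi_t}(\cdot|s)$ is comparable to that between $\alpha_t(\cdot|s)$ and $\pi_t(\cdot|s)$.

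(b) By \eqref{eq:mix}, $\osc U_t\le1+(1-p)\osc\hat U_{t+1}$. This gives the first two bounds. The third follows from (a), since $\gamma_t(s)=\sum_a(\alpha_t-\pi_t)(a|s)A_t(s,a)$. Next,
\[
\ip{\nu_t}{\gamma_t}=\ip{d_t}{r(L_t)}+\ip{\nu_{t+1}}{\hat U_{t+1}}-\ip{\nu_t}{U_t}.
\]
As $\nu_{t+1}$ is $\cG_t$-measurable, the expectations telescope. Subtracting the same identity for $\alpha=\pi$ gives the formula for $g$.

(c) Use $\nu_t\ge p$, part (b) and the Cauchy--Schwarz inequality.

(d) Put $J_t(s,s')=\sum_ad_t(s,a)P(s'|s,a)$, so that $\nu_t(s)=\sum_{s'}J_t(s,s')$. Then
\begin{equation}\label{eq:H}
H=\sum_{t,s,s'}J_t(s,s')\log\frac{J_t(s,s')}{\nu_t(s)P^{\pi_t}(s'|s)},
\end{equation}
which is convex in $d$ by joint convexity of relative entropy. Compliance has $g=H=0$, and the remaining claims follow.
\end{proof}

The same objects exist for a stationary rule $\pi$. By \eqref{eq:mix}, there is a function $y^\pi$ such that
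\[
A^\pi(s,a)=r(s,a,L^\pi)+Py^\pi(s,a)-y^\pi(s)-u(\pi)
\]
has mean zero under each $\pi(\cdot|s)$. For every rule $\alpha$,
\begin{equation}\label{eq:stat}
\ip{L^\alpha-L^\pi}{r(L^\pi)}=\ip{L^\alpha}{A^\pi}.
\end{equation}
Changing $\pi$ at one state shows that $\pi$ is a stationary equilibrium if and only if $A^\pi\le0$. Telescoping $y^{\pi^\circ}$ and using \eqref{eq:mix} gives the following fact.

\begin{quote}
\textbf{(E)} If the flow follows $\pi^\circ$ for $n$ periods from any initial law, then an agent facing that flow earns at most $u^\circ n+C$ in expectation over those periods. She earns at least $u^\circ n-C$ if she complies.
\end{quote}

\begin{lemma}\label{lem:track}
Consider any planner, and suppose that all agents but at most one comply. Let $L_t$ be the flow generated from $\mu_0$ by the rules actually broadcast. Then $\E\|L^N_t-L_t\|\le C/\sqrt N$ for all $t$.
\end{lemma}

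\begin{proof}
The empirical state law satisfies $\mu^N_{t+1}=\mu^N_tP^{\pi_t}+\xi_{t+1}$, where $\xi_{t+1}$ sums to zero. Given the past, compliant agents act and move independently, and the remaining agent has weight $1/N$. So $\xi_{t+1}$, $\mu^N_0-\mu_0$ and $L^N_t-\mu^N_t\otimes\pi_t$ all have expected norm at most $C/\sqrt N$. Now apply \eqref{eq:mix}.
\end{proof}

\subsection{One test for all deviations}

The next lemma shows that the likelihood ratio of the best constrained deviation controls the gain of every strategy. An agent \emph{facing a plan} chooses $a_t$ using $\cG_t$, her own past, and auxiliary randomness that is independent of the plan and of her future transition noise. She has no effect on the plan. Stopping times refer to this information.

Let $\omega$ be the sample point of the plan. The laws of $(s_t,a_t)$ given $\omega$ form an element $d\in\cD$, and Lemma~\ref{lem:basic}(b) gives
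\begin{equation}\label{eq:ghost}
g(d)=\E\sum_tA_t(s_t,a_t).
\end{equation}

\begin{lemma}\label{lem:test}
For every plan there are $\cG_t$-measurable functions $z_t(s,s')$ with $|z_t|\le C$ such that the score $Z_t=\sum_{j<t}z_j(s_j,s_{j+1})$ has the following properties.
\begin{itemize}
\item[(a)] A compliant agent has $\PP(\max_tZ_t>b\,|\,\omega)\le e^{-b}$ for all $b\ge0$.
\item[(b)] Let $b\ge h$. For any agent facing the plan and any stopping time $\tau\le T$ with $Z_\tau\le b$,
\[
\E\sum_{t<\tau}A_t(s_t,a_t)\le\frac bh\,\Expl_h(\pi).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\alpha^*$, with occupation measure $d^*$, attain $\Expl_h(\pi)$. Put $z_t=\log(P^{\alpha^*_t}/P^{\pi_t})$. For a compliant agent, $e^{Z_t}$ is a positive martingale given $\omega$, so (a) is Ville's inequality.

The program defining $\Expl_h$ has one convex constraint for each $\omega$, and compliance satisfies all of them strictly. Hence there is a multiplier $\theta(\omega)\ge0$ with $\theta(H(d^*)-h)=0$ such that $d^*$ maximizes $g(d)-\E[\theta(H(d)-h)]$ over $\cD$. Evaluating at compliance gives
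\begin{equation}\label{eq:theta}
h\,\E\theta\le\Expl_h(\pi).
\end{equation}
The function \eqref{eq:H} is differentiable on $\cD$, because $J_t\ge p^2$. Its derivative at $d^*$ is the linear form
\[
\Psi(d)=\sum_{t,s,a,s'}d_t(s,a)P(s'|s,a)z_t(s,s'),
\]
and $\Psi(d^*)=H(d^*)$. First-order optimality therefore gives
\begin{equation}\label{eq:kkt}
g(d)\le\Expl_h(\pi)+\E[\theta(\Psi(d)-h)]\qquad\text{for all }d\in\cD .
\end{equation}

For (b), let the agent comply from $\tau$ on, and let $d$ be the resulting occupation measure. By \eqref{eq:ghost}, $g(d)=\E\sum_{t<\tau}A_t(s_t,a_t)$. Under compliance the score has nonpositive drift given $\omega$, so
\[
\Psi(d)=\E[Z_T|\omega]\le\E[Z_\tau|\omega]\le b.
\]
The claim now follows from \eqref{eq:kkt} and \eqref{eq:theta}.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

Lemma~\ref{lem:track} gives the welfare bound. It also lets us evaluate rewards at $L_t$ instead of $L^N_t$, with total error $O(T/\sqrt N)$, under compliance and under any unilateral deviation. In this proof, $\PP$ and $\E$ refer to compliance, and $U_t$ and $A_t$ are those of the induced plan.

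\paragraph{Step 1: the deviations.}
Put $h_1=h-\log\ell$ and $h_0=h-2\ell^{2/3}$. For large $N$ we have $h_0>0$ and $h_1-h_0\ge\ell^{2/3}$. Let $\alpha$ attain $\Expl_{h_0}(\pi)$. By Lemma~\ref{lem:basic}(c) and (d),
\begin{equation}\label{eq:gal}
g(\alpha)\ge\frac{h_0}{h}\Expl_h(\pi)\ge\Expl_h(\pi)-CR\ell^{-1/3}.
\end{equation}
Let $\PP^i$ be the law when agent $i$ alone deviates, using $\alpha_t$ for $t<\tau_i$ and complying afterwards. Here $\tau_i$ is the first time at which
\[
\Lambda^i_t=\prod_{j<t\wedge\tau_i}\frac{P^{\alpha_j}(s^i_{j+1}|s^i_j)}{P^{\pi_j}(s^i_{j+1}|s^i_j)}
\]
exceeds $e^{h_1}$, and $\tau_i=T$ if there is no such time. On $\cF_t$, the density of $\PP^i$ with respect to $\PP$ is $\Lambda^i_t$. Since $\Lambda^i_t\le e^{h_1}/p$ and $\E\Lambda^i_t=1$, we have $\E(\Lambda^i_t)^2\le e^{h_1}/p$. Set
\[
\eta=\sqrt{e^{h_1}/N}=(T\ell)^{-1/2}\ge N^{-1/2},\qquad \bar\Lambda_t=\frac1N\sum_i\Lambda^i_t .
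\]

Under $\PP$, the states $s^i_{t+1}$ are independent given $\cF_t$. We use two consequences. First, $\Lambda^i\Lambda^{i'}$ is a martingale for $i\ne i'$, so
\begin{equation}\label{eq:orth}
\E(\bar\Lambda_T-1)^2\le C\eta^2 .
\end{equation}
Second, let $O^i$ be vectors determined by $\cF_t$ and $s^i_{t+1}$, with $\|O^i\|\le B\Lambda^i_{t+1}$ for a constant $B$. Their average $\bar O$ satisfies
\begin{equation}\label{eq:noise}
\E\big\|\bar O-\E[\bar O|\cF_t]\big\|^2\le CB^2\eta^2 .
\end{equation}
We write $\tilde\E=\frac1N\sum_i\E^i$ and $\tilde\PP=\frac1N\sum_i\PP^i$. Under these symbols, variables without an agent index belong to the deviator.

\paragraph{Step 2: the planner's reaction is negligible.}
Let $M_{t+1}=U_{t+1}-\hat U_{t+1}$. Summing the definition of $A_t$ along the path of agent $i$ gives
\begin{equation}\label{eq:decomp}
\E^i\sum_tr(s^i_t,a^i_t,L_t)=\E U_0(s^i_0)+\E^i\sum_{t<\tau_i}\gamma_t(s^i_t)+\sum_t\E^iM_{t+1}(s^i_{t+1}).
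\end{equation}
The average over $i$ of the last term is $\sum_t\E\ip{\hat\nu_{t+1}}{M_{t+1}}$, where $\hat\nu_t=\frac1N\sum_i\Lambda^i_t\mathbf e_{s^i_t}$.

Write $M_{t+1}=\bar M_{t+1}\mathbf 1+M'_{t+1}$ with $\bar M_{t+1}=\ip{\mu_{t+1}}{M_{t+1}}$. Both parts are martingale differences under $\PP$, because $\mu_{t+1}$ is $\cF_t$-measurable. Lemma~\ref{lem:basic}(b) gives $\|M'_{t+1}\|\le C$. By \eqref{eq:noise},
\[
|\E\ip{\hat\nu_{t+1}}{M'_{t+1}}|=\big|\E\ip{\hat\nu_{t+1}-\E[\hat\nu_{t+1}|\cF_t]}{M'_{t+1}}\big|\le C\eta .
\]
Moreover, $\bar M_{t+1}=\ip{\mu_{t+1}}{U_{t+1}}-\ip{\mu_t}{U_t}+\ip{L_t}{r(L_t)}$, so $|\sum_t\bar M_{t+1}|\le T$. By \eqref{eq:orth},
\[
\Big|\sum_t\E[\bar\Lambda_{t+1}\bar M_{t+1}]\Big|=\Big|\E\Big[(\bar\Lambda_T-1)\sum_t\bar M_{t+1}\Big]\Big|\le CT\eta .
\]
Thus the last term of \eqref{eq:decomp} averages to $O(T\eta)$. The same computation applies to compliance, where $\Lambda^i\equiv1$ and $\gamma_t=0$. Exploitability is at least the average gain of the $N$ deviations, so
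\begin{equation}\label{eq:step2}
\Expl^N(\Phi)\ge\tilde\E\sum_{t<\tau}\gamma_t(s_t)-C\sqrt{T/\ell}.
\end{equation}

\paragraph{Step 3: averaging over the deviator's state.}
Given the broadcasts, the deviator's state need not have law $\nu_t$, since the planner reacts to her. The following lemma replaces that property.

\begin{lemma}\label{lem:avg}
Let $\phi_t:\cS\to\mathbb R$ be adapted, with $\|\phi_t\|\le C$ and $\sum_t\|\phi_t\|^2\le Q$. Let $f^i_t$, $0\le t<T$, be adapted scalars with $|f^i_t|\le B$, where $Q$ and $B$ are constants. Suppose that $f^i_t=0$ for $t\ge\tau_i$, and that $f^i_0$ is a constant independent of $i$. Then
\[
\Big|\tilde\E\sum_tf_t\big(\phi_t(s_t)-\ip{\nu_t}{\phi_t}\big)\Big|\le C\,\tilde\E\sum_{t<T-1}|f_{t+1}-f_t|+CB\sqrt{Q/\ell}.
\]
\end{lemma}

\begin{proof}
The expectation on the left is $\E\sum_t\ip{Y_t}{\phi_t}$, where $Y_t=\frac1N\sum_i\Lambda^i_tf^i_t(\mathbf e_{s^i_t}-\nu_t)$. Since $f^i_t\ne0$ implies $t<\tau_i$, the vector
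\[
\frac1N\sum_i\Lambda^i_{t+1}f^i_t(\mathbf e_{s^i_{t+1}}-\nu_{t+1})
\]
has conditional mean $Y_tP^{\alpha_t}$ given $\cF_t$. Let $\xi_{t+1}$ be the vector minus this mean. Then
\[
Y_{t+1}=Y_tP^{\alpha_t}+\xi_{t+1}+\xi'_{t+1},\qquad
\xi'_{t+1}=\frac1N\sum_i\Lambda^i_{t+1}(f^i_{t+1}-f^i_t)(\mathbf e_{s^i_{t+1}}-\nu_{t+1}).
\]
Put $\xi_0=Y_0$ and $\xi'_0=0$. By \eqref{eq:noise} and independence of the initial states, $\E\|\xi_t\|^2\le CB^2\eta^2$. Also $\sum_t\E\|\xi'_t\|\le2\tilde\E\sum_t|f_{t+1}-f_t|$.

All these vectors sum to zero. So \eqref{eq:mix} gives $\|Y_t\|\le y_t+y'_t$, where
\[
y_t=\sum_{j\le t}(1-p)^{t-j}\|\xi_j\|,\qquad y'_t=\sum_{j\le t}(1-p)^{t-j}\|\xi'_j\| .
\]
The contribution of $y'$ is at most $C\sum_t\E\|\xi'_t\|$. Minkowski's inequality gives $\E y_t^2\le CB^2\eta^2$. By Cauchy--Schwarz, the contribution of $y$ is then at most $C\sqrt{QT}\,B\eta=CB\sqrt{Q/\ell}$.
\end{proof}

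\paragraph{Step 4: the deviator rarely stops.}
Let $x_t=k_t(s_t)-\ip{\nu_t}{k_t}$ and $X_t=\sum_{j<t\wedge\tau}x_j$. Lemma~\ref{lem:basic} gives $|x_t|\le C$, $\sum_t|x_t|\le C\ell$ and $\sum_t\|k_t\|^2\le C\ell$. We have
\[
X_T^2=\sum_{t<\tau}x_t^2+2\sum_t\mathbf 1\{t<\tau\}X_t\,x_t .
\]
Apply Lemma~\ref{lem:avg} with $\phi_t=k_t$ and $f_t=\mathbf 1\{t<\tau\}X_t$. The size and the total variation of $f$ are at most $C\ell$, so $\tilde\E X_T^2\le C\ell$.

Next write
\[
\log\Lambda_T=\sum_{t<\tau}\ip{\nu_t}{k_t}+X_T+X'_T .
\]
Here $X'$ sums the log-likelihood increments minus their conditional means $k_t(s_t)$. It is a martingale under each $\PP^i$, and $\tilde\E(X'_T)^2\le C\ell$ by Lemma~\ref{lem:basic}(a) and (c). The first sum is at most $h_0$. So $\tau<T$ forces $X_T+X'_T>\ell^{2/3}$, and Chebyshev's inequality gives
\begin{equation}\label{eq:stop}
\tilde\PP(\tau<T)\le C\ell^{-1/3}.
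\end{equation}

\paragraph{Step 5: conclusion.}
Apply Lemma~\ref{lem:avg} with $\phi_t=\gamma_t$, $f_t=\mathbf 1\{t<\tau\}$ and $Q=CT$. Using \eqref{eq:stop}, the bound $\sum_t\|\gamma_t\|\le CR$, and $\sqrt{T/\ell}\le R\ell^{-1/2}$, we obtain
\[
\tilde\E\sum_{t<\tau}\gamma_t(s_t)\ge\tilde\E\sum_{t<T}\ip{\nu_t}{\gamma_t}-CR\ell^{-1/3}
=\E\Big[\bar\Lambda_T\sum_{t<T}\ip{\nu_t}{\gamma_t}\Big]-CR\ell^{-1/3}.
\]
By \eqref{eq:orth}, the last expectation is at least $g(\alpha)-CR\eta$, and $\eta\le\ell^{-1/2}$. Combining this with \eqref{eq:step2} and \eqref{eq:gal} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The planner generates the plan with public signals that are independent of the states. It broadcasts $\pi_t$ before a stopping time $\zeta\le T$, and $\pi^\circ$ from $\zeta$ on. The construction is symmetric in the agents, so it suffices to consider agent~1. Primes denote laws under an arbitrary strategy of hers, and we abbreviate $A_t(s^1_t,a^1_t)$ to $A_t$. Let $Z^i_t$ be the score of agent $i$ from Lemma~\ref{lem:test}.

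Until $\zeta$, the process
\[
U_t(s^1_t)+\sum_{j<t}\big(r(s^1_j,a^1_j,L_j)-A_j\big)
\]
is a martingale, because her next state and the next step of the plan are conditionally independent. Apply optional stopping, and use $\osc U_\zeta\le1/p$, fact (E) and Lemma~\ref{lem:track}. Her expected total reward is at most
\[
\E\ip{\mu_0}{U_0}+\E'\sum_{t<\zeta}A_t-\E'W_\zeta+C(1+T/\sqrt N).
\]
Under compliance, the advantage term vanishes and the matching lower bound holds. Hence
\begin{equation}\label{eq:gain}
\text{gain}\le\E'\sum_{t<\zeta}A_t-\E'W_\zeta+\E W_\zeta+C(1+T/\sqrt N).
\end{equation}

We choose $\zeta$ according to the horizon. In each case $\E(T-\zeta)\le CT/\ell$, so the welfare bound follows from Lemma~\ref{lem:track}. Let $D=\max_{s,a,a'}\KL(P(\cdot|s,a)\,\|\,P(\cdot|s,a'))$.

\paragraph{Case 1: $T\le h/D$.}
Take $\zeta=T$. By convexity $k_t\le D$, so every deviation is within the budget $h$. The gain is thus at most $\Expl_h(\pi)+CT/\sqrt N$. This case does not use enforceability.

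In the remaining cases $T\ge\ell/C$. Then $\sqrt T\le CR\ell^{-1/2}$, so an error of $C\sqrt T$ suffices. Also, $\Expl_h(\pi)\le C\sqrt{T\ell}$ gives
\begin{equation}\label{eq:slack}
\frac bh\Expl_h(\pi)\le\Expl_h(\pi)+C\sqrt T\qquad\text{whenever }b\le h+C\log\ell .
\end{equation}

\paragraph{Case 2: $h/D<T\le\ell^5$.}
Let $\zeta$ be the first time at which some score exceeds $\log(NT)$, or $T$ if there is none. Under compliance, $\PP(\zeta<T)\le1/T$ by Lemma~\ref{lem:test}(a). So $\E(T-\zeta)\le1$ and $\E W_\zeta\le1$. Enforceability gives $W_\zeta\ge-1/\Delta$. Finally, $Z^1_\zeta\le h+10\log\ell+C$. The claim follows from \eqref{eq:gain}, Lemma~\ref{lem:test}(b) and \eqref{eq:slack}.

\paragraph{Case 3: $T>\ell^5$.}
Put $T_1=T-m$, $h^+=h+5\log\ell$ and $\rho=\ell^2/\sqrt T\le1/4$. The planner uses alarms, flags and one lottery.

\emph{Alarms.} By Assumption~\ref{ass}(ii), there are $\cG_t$-measurable functions $\hat A_t(s,s')$, bounded by $C$, with
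\[
\sum_{s'}P(s'|s,a)\hat A_t(s,s')=A_t(s,a)\quad\text{for all }a.
\]
Let $B^i_t=\sum_{j<t}\hat A_j(s^i_j,s^i_{j+1})$. Agent $i$ raises an alarm at time $t$ if $|B^i_t-B^i_j|>C_1\sqrt{(t-j)\ell}$ for some $j<t$. For a compliant agent, $B^i$ is a martingale with bounded increments. By Azuma's inequality and a union bound, we can fix $C_1$ so that, under compliance, the probability of any alarm is at most $N^{-2}$. The planner switches to $\pi^\circ$ at the first alarm.

\emph{Flags and the lottery.} Agent $i$ is flagged if $Z^i_t>h^+$ for some $t\le T_1$. Let $n$ be the number of flagged agents. Let $\bar n$ be $N$ times the probability, given $\cG_{T_1}$, that a compliant agent facing the plan is flagged. By Lemma~\ref{lem:test}(a),
\[
\bar n\le Ne^{-h^+}=T/\ell^5.
\]
If there has been no alarm by time $T_1$, the planner switches at $T_1$ with probability
\[
q(n)=\frac\Delta4\Big[\frac12+\rho(n-\bar n)\Big]_0^1,
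\]
where the bracket clips to $[0,1]$. Only the outcome of this lottery is announced. Under compliance, $\E(T-\zeta)\le m+1$.

We couple the market with a virtual one in which the planner never switches. In the virtual market, agent~1 follows her strategy as if the lottery had said ``continue'', and she complies after any alarm. The two markets have the same states up to time $\zeta$. Flags and alarms below refer to the virtual market. There, agents $2,\dots,N$ are independent given the plan and are unaffected by agent~1. Let $\mathcal E$ be the event that agent~1 is flagged.

\emph{What a deviator collects.} Let $\tau$ be the minimum of $\zeta$, $T_1$, and the first time at which $Z^1_t>h^+$. Then $Z^1_\tau\le h^++C$, so Lemma~\ref{lem:test}(b) and \eqref{eq:slack} bound the advantages before $\tau$. The later advantages satisfy
\[
\E'\sum_{\tau\le t<\zeta}A_t=\E'(B^1_\zeta-B^1_\tau).
\]
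The alarm rule and the bound on increments give $|B^1_t-B^1_j|\le C\sqrt{(t-j)\ell}$ for all $j\le t\le\zeta$. The increment from $\tau$ to $\zeta\wedge T_1$ vanishes outside $\mathcal E$, and is at most $C\sqrt{T\ell}$ on $\mathcal E$. The increment from $\zeta\wedge T_1$ to $\zeta$ is at most $C\sqrt{m\ell}\le C\sqrt T$. Hence, for a constant $C_2$,
\begin{equation}\label{eq:collect}
\E'\sum_{t<\zeta}A_t\le\Expl_h(\pi)+C\sqrt T+C_2\sqrt{T\ell}\;\PP'(\mathcal E).
\end{equation}

\emph{What she loses.} Let $n^-$ count the flags of agents $2,\dots,N$, and put $\bar W=\E[q(n^-)W_{T_1}]$. This number does not depend on the strategy of agent~1. Given $\cG_{T_1}$, the count $n^-$ is binomial, so $\E(n^--\bar n)^2\le T/\ell^5+1\le2T/\ell^5$. The event
\[
\mathcal C=\{\rho|n^--\bar n|>1/4\}
\]
therefore has probability at most $32/\ell$. Outside $\mathcal C$ there is no clipping, and $q(n^-+1)-q(n^-)=\Delta\rho/4$.

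For large $N$, enforceability gives $W_t\ge\Delta m/2$ for $t\le T_1$, and $W_t\ge-1/\Delta$ for all $t$. Also $W_{T_1}\le m$. Condition on the virtual market.
\begin{itemize}
\item If an alarm occurs by $T_1$, then $W_\zeta\ge\Delta m/2\ge q(n^-)W_{T_1}+\Delta m/4$.
\item Otherwise, the mean of $W_\zeta$ over the lottery is at least $q(n^-+\mathbf 1_{\mathcal E})W_{T_1}-1/\Delta$.
\end{itemize}
Since $q$ is nondecreasing, the two cases give
\begin{equation}\label{eq:lose}
\E'W_\zeta\ge\bar W+\frac{\Delta^2\rho m}{8}\,\PP'(\mathcal E\setminus\mathcal C)-\frac1\Delta .
\end{equation}
Under compliance, $\PP(\mathcal E)\le e^{-h^+}\le\ell^{-5}$ and alarms have probability at most $N^{-2}$. As $W_T=0$,
\begin{equation}\label{eq:honest}
\E W_\zeta\le\bar W+\rho m\ell^{-5}+TN^{-2}\le\bar W+C\sqrt T .
\end{equation}

Finally, $\rho m\ge\ell\sqrt T$, so $\Delta^2\rho m/8\ge C_2\sqrt{T\ell}$ for large $N$. Substituting \eqref{eq:collect}, \eqref{eq:lose} and \eqref{eq:honest} into \eqref{eq:gain} gives
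\[
\text{gain}\le\Expl_h(\pi)+C\sqrt T+C_2\sqrt{T\ell}\;\PP(\mathcal C)\le\Expl_h(\pi)+C\sqrt T .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

The first inequality follows from Theorem~\ref{thm:lower}. For the second, fix a plan $\pi$. If $T\le h/D$, Case~1 above applies directly. Otherwise $T\ge\ell/C$, and we modify $\pi$ to make it enforceable.

Put $T_1=T-m$ and $\Delta_0=u(\pi^+)-u^\circ$. For $t\le T_1$, let
\[
W'_t=\E\Big[\sum_{t\le j<T_1}\big(\ip{L_j}{r(L_j)}-u^\circ\big)\Big|\cG_t\Big].
\]
Let $\tau$ be the first time with $W'_t\le0$. Then $\tau\le T_1$, since $W'_{T_1}=0$. The new plan $\tilde\pi$ follows $\pi$ before $\tau$, uses $\pi^\circ$ on $[\tau,T_1)$, and uses $\pi^+$ on $[T_1,T)$.

\emph{Stakes and welfare.} By \eqref{eq:mix}, the stake of $\tilde\pi$ is within $C$ of
\[
\begin{cases}
W'_t-\E[W'_\tau|\cG_t]+\Delta_0m,&t<\tau,\\
\Delta_0\min\{T-t,m\},&t\ge\tau .
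\end{cases}
\]
For $t<\tau$ we have $W'_t>0\ge W'_\tau$. So $\tilde\pi$ is $\Delta$-enforceable, for a $\Delta$ that depends only on the game and the two stationary rules. Its expected initial stake is at least $\E W'_0-C\ge\E W_0-m-C$. Utilitarian welfare equals $u^\circ$ plus the expected initial stake divided by $T$. Hence $V(\tilde\pi)\ge V(\pi)-C/\ell$.

\emph{Exploitability.} Let $\alpha$ be a deviation from $\tilde\pi$ with budget $h$. Split the sum defining $g(\alpha)$ at $\tau$ and $T_1$.

Consider the deviation from $\pi$ that copies $\alpha$ before $\tau$ and then complies. It has budget $h$ and the same terms before $\tau$. Its later terms sum to $O(1)$ by \eqref{eq:mix}. So the first part of $g(\alpha)$ is at most $\Expl_h(\pi)+C$. The second part is at most $C$ by fact (E). By \eqref{eq:mix} and Lemma~\ref{lem:basic}(a) and (c), the third part is at most
\[
C+C\,\E\sum_{t\ge T_1}\|\alpha_t-\pi^+\|\le C\sqrt{m\ell}\le C\sqrt T .
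\]
Thus $\Expl_h(\tilde\pi)\le\Expl_h(\pi)+CR\ell^{-1/2}$. Applying Theorem~\ref{thm:upper} to $\tilde\pi$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Write $\bar A=A^{\bar\pi}$ and $\bar y=y^{\bar\pi}$.

\paragraph{Proof of (b).}
Let $\mathcal K$ be the cone of arrays $e(a|s)$ whose rows sum to zero and which are nonnegative wherever $\bar\pi(a|s)=0$. Near $\bar\pi$, the rules are exactly the arrays $\bar\pi+e$ with $e\in\mathcal K$. Extend $P^\pi$ linearly to $P^e$, and define
\begin{equation}\label{eq:sigma}
I(e)=\sum_{s,s'}\bar\mu(s)\frac{P^e(s'|s)^2}{P^{\bar\pi}(s'|s)},\qquad
\sigma=\max\big\{\ip{\bar\mu\otimes e}{\bar A}:e\in\mathcal K,\ I(e)\le1\big\}.
\end{equation}
The form $I$ is positive definite by Assumption~\ref{ass}(ii). Since $\bar\pi$ is not an equilibrium, some $\bar A(s,a)$ is positive. Moving toward $a$ at $s$ shows that $\sigma>0$.

Every rule $\alpha=\bar\pi+e$ that is feasible in \eqref{eq:G} has $\|e\|\le C\sqrt c$, and $\|\mu^\alpha-\bar\mu\|\le C\|e\|$ by \eqref{eq:mix}. By \eqref{eq:stat}, the objective is $\ip{\bar\mu\otimes e}{\bar A}+O(\|e\|^2)$. The constraint function is $\frac12I(e)(1+O(\|e\|))$. Maximizing over the cone gives (b).

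It follows that $TG(h/T)$ is of order $R$, and $R\to\infty$. So it suffices to prove (a) with additive error $o(R)$.

\paragraph{Proof of (a): attainment.}
Consider the deterministic plan $\pi_t=\bar\pi$. By \eqref{eq:mix}, its stake is at least $(u(\bar\pi)-u^\circ)(T-t)-C$, so it is $\Delta$-enforceable for a fixed $\Delta$.

Take a deviation with budget $h$, and write its average occupation measure as $\frac1T\sum_td_t=\nu\otimes\alpha$. Its gain is $T\ip{\nu\otimes\alpha-\bar L}{r(\bar L)}+O(1)$. By convexity,
\[
\sum_s\nu(s)\,\KL\big(P^\alpha(\cdot|s)\,\|\,P^{\bar\pi}(\cdot|s)\big)\le h/T .
\]
Since $\nu P^\alpha-\nu=(\nu_T-\nu_0)/T$, \eqref{eq:mix} gives $\|\nu-\mu^\alpha\|\le C/T$. As $\nu\ge p$, the rule $\alpha$ is feasible in \eqref{eq:G} with $c=(1+C/T)h/T$. By concavity of $G$, the gain is at most $TG(h/T)+C$. The planners of Theorem~\ref{thm:upper} implement $\bar\pi$ and attain the claimed value.

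\paragraph{Proof of (a): lower bound.}
Let $\pi$ be the plan induced by a planner in an implementing sequence. By Theorem~\ref{thm:lower}, it suffices to show that $\Expl_h(\pi)\ge TG(h/T)-o(R)$.

Put $c=\min\{h/T,D\}$. Then $G(c)=G(h/T)$, and $T\sqrt c$ is of order $R$. Let $\bar\alpha=\bar\pi+e$ attain $G(c)$, with entropy rate $\bar H\le c$. Choose $\epsilon\to0$ such that $\epsilon T\ge1$ and $\E\sum_t\|\pi_t-\bar\pi\|\le\epsilon^2T$. Define
\[
\alpha_t=\pi_t+e_t,\qquad e_t=(1-\epsilon)\,e\,\mathbf 1\{\pi_t\ge(1-\epsilon)\bar\pi\text{ entrywise}\}.
\]
This is a rule, since $\alpha_t\ge(1-\epsilon)\bar\alpha$ when the indicator is one. When the indicator is zero, $\|\pi_t-\bar\pi\|\ge\epsilon/C$. Hence
\begin{equation}\label{eq:et}
\|e_t\|\le C\sqrt c,\qquad \E\sum_t\|e_t-e\|\le C\sqrt c\,\epsilon T .
\end{equation}
Applying \eqref{eq:mix} forward in time gives
\[
\E\sum_t\big(\|L_t-\bar L\|+\|\nu_t-\mu^{\bar\alpha}\|\big)\le C\epsilon T .
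\]
Applying it backward in time gives
\[
\E\osc(U_t-\bar y)\le(1-p)\,\E\osc(U_{t+1}-\bar y)+C\,\E\big(\|\pi_t-\bar\pi\|+\|L_t-\bar L\|\big).
\]
Advantages do not change when a constant is added to the continuation value, so $\E\sum_t\|A_t-\bar A\|\le C\epsilon T$.

Now $\ip{\nu_t}{\gamma_t}=\ip{\nu_t\otimes e_t}{A_t}$, while $G(c)=\ip{\mu^{\bar\alpha}\otimes e}{\bar A}$ by \eqref{eq:stat}. The estimates above therefore give
\[
g(\alpha)\ge TG(c)-C\epsilon T\sqrt c .
\]

To control the entropy, use the identity
\[
\KL(x+w\,\|\,x)=\sum_jw_j^2\int_0^1\frac{1-\lambda}{x_j+\lambda w_j}\,d\lambda
\]
for probability vectors $x$ and $x+w$. In our case all denominators are at least $p$. So $k_t(s)$ differs from $\KL(P^{\bar\alpha}(\cdot|s)\,\|\,P^{\bar\pi}(\cdot|s))$ by at most $C(\sqrt c\,\|e_t-e\|+c\,\|\pi_t-\bar\pi\|)$, and both are at most $Cc$. With \eqref{eq:et}, this gives $\E|H(\alpha)-T\bar H|\le Cc\epsilon T$. Since $T\bar H\le h$,
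\[
\E(H(\alpha)-h)^+\le Cc\epsilon T .
\]

It remains to enforce the budget almost surely. Let $\tau$ be the first $t$ with $\sum_{j\le t}\ip{\nu_j}{k_j}>h$, or $T$ if there is none. Complying from $\tau$ on gives a deviation with budget $h$. The discarded entropy satisfies
\[
\sum_{t\ge\tau}\ip{\nu_t}{k_t}\le(H(\alpha)-h)^++Cc .
\]
By Lemma~\ref{lem:basic}(b) and Cauchy--Schwarz, the gain falls by at most $C\sqrt{T(c\epsilon T+c)}\le CR\sqrt\epsilon$. This is $o(R)$, as required.

\paragraph{Proof of (c).}
By Lemma~\ref{lem:track}, we may replace $V^N(\Phi)$ by the welfare of the induced plan. Consider the law of $L_t$ at a uniformly random time $t$, and take any weak limit point of these laws. Averaging the flow equation over $t$ shows that its barycenter is a stationary occupation measure.

By Jensen's inequality, the limiting welfare is at most $v^{(1)}(\bar L)$. By strict concavity, equality holds only for the point mass at $\bar L$. Since $\mu_t\ge p$, convergence to that point mass implies that the planners implement $\bar\pi$. Conversely, if they implement $\bar\pi$, then \eqref{eq:mix} gives $\frac1T\E\sum_t\|L_t-\bar L\|\to0$, and the welfare converges to $v^{(1)}(\bar L)$. \qed

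\end{document}
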